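\documentclass[letterpaper,10pt]{amsart}
\usepackage{amssymb,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T^2}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\A}{\mathsf A}
\newcommand{\Hb}{\bar H}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[The Wasserstein two-sample problem on the torus]{On limit laws for the two-sample problem on the two-dimensional torus: Wasserstein distances of order $p>1$}
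\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two independent samples are drawn from the same smooth positive density $f$ on the two-dimensional flat torus. For every $1<p<\infty$, and for sample sizes tending to infinity at arbitrary rates, the centered transport cost $W_p^p$ between them is shown to be equivalent in $L^2$ to an explicit multiple of a degenerate two-sample $U$-statistic. Its kernel is the Green function of $-\dv(f^{p/2}\nabla)$. This gives the exact asymptotic variance and a non-Gaussian limit law. For the uniform density, the relative fluctuations of $W_p$ are asymptotically the same for all $p>1$. The proof builds an approximate optimal transport one frequency band at a time, along a parabolic Monge--Amp\`ere flow.
\end{abstract}
\subjclass[2020]{60F05, 60D05, 49Q22, 62G10, 62G20.}
\keywords{Two-sample problem; $U$-statistics; random matching; Wasserstein distance; harmonic analysis on the torus.}
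\maketitle

\section{Introduction}
\noindent This paper determines the null distribution of Wasserstein two-sample statistics on $\T=\R^2/\mathbb Z^2$, for exponents $1<p<\infty$ and smooth positive densities. Suppose that two independent Poisson processes are observed, and that one wants to test whether their intensities have the same shape. Given the total counts $n_1,n_2$, the null hypothesis says that the points $X_1,\dots,X_{n_1},Y_1,\dots,Y_{n_2}$ are independent with a common density $f$. We treat the counts as deterministic, so that for Poisson processes all statements are conditional on them. Put
\[
\mu=\frac1{n_1}\sum_i\delta_{X_i},\qquad \nu=\frac1{n_2}\sum_i\delta_{Y_i},\qquad R=\frac{n_1n_2}{n_1+n_2},\qquad \omega=\sqrt R\,(\nu-\mu).
\]

One family of test statistics consists of quadratic forms in $\omega$ with the diagonal removed. Bourguin and Durastanti \cite{BD} study such $U$-statistics on tori, with the form localized in one frequency band by needlets. A second family needs no choice of band. It consists of the transport costs
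\[
W_p^p=W_p^p(\mu,\nu)=\min\int d(x,x')^p\,d\pi(x,x'),
\]
where $d$ is the geodesic distance and $\pi$ runs over the couplings of $\mu$ and $\nu$. These are not $U$-statistics, and in dimension two all frequency bands up to $\sqrt R$ contribute to their size.

We show that, once centered, each of these costs with $p>1$ is asymptotically a member of the first family. Let $0<\lambda_1\le\lambda_2\le\dots$ be the nonzero eigenvalues of
\begin{equation}\label{eq:eig}
-\dv(f^{p/2}\nabla\varphi_k)=\lambda_k f\varphi_k,
\end{equation}
with real $\varphi_k$ orthonormal in $L^2(f\,dx)$. Weyl's law gives $\sum_k\lambda_k^{-2}<\infty$. The relevant $U$-statistic is the $L^2$-convergent series
\begin{equation}\label{eq:U}
U=\sum_{k\ge1}\frac1{\lambda_k}\left[\Big(\int\varphi_k\,d\omega\Big)^2-\frac R{n_1}\int\varphi_k^2\,d\mu-\frac R{n_2}\int\varphi_k^2\,d\nu\right].
\end{equation}

\subsection{An overview of the literature}
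Quadratic two-sample tests for Poisson processes are studied in \cite{FLR,BD}. Wasserstein tests on $\T$ were proposed in \cite{GGCN} for pairs of dihedral angles in proteins. The central limit theorems for transport costs obtained by Efron--Stein linearization \cite{dBL} have zero limiting variance under the null hypothesis. The survey \cite{survey} discusses the resulting need for a nondegenerate limit.

The order $\sqrt{\log R/R}$ of the planar distance goes back to Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. For $p=2$, the problem can be linearized to a Poisson equation, as predicted in \cite{CLPS}. This led to the exact constant \cite{AST}, to its extension to nonuniform densities \cite{AGT}, and to nearly sharp error terms \cite{GHO}. For $p\ne2$ the corresponding equation is nonlinear \cite{AVT}.

Two recent works are closest to this one. Armegioiu, Goldman, Grotto and Trevisan \cite{AGGT} obtained the exact first-order asymptotics of the mean cost for uniform samples on $\T$, for all power costs including $p=1$. We claim no priority for that first-order term, nor for its description by the flow \eqref{eq:MA} below. Feng and Mordant \cite{FM} found the variance and the limit law of the \emph{quadratic} cost of a uniform sample on tori of dimensions two to four, and Feng \cite{Feng} treated higher dimensions. To our knowledge, no limit law or exact variance was known in dimension two for any $p\neq2$ in $(1,\infty)$.

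The idea of building approximate solutions scale by scale, with the scale as the time of an It\^o calculus, is borrowed from work on diffusion in the curl of the Gaussian free field \cite{CMOW,MOW}. The reduction of a variance to the $L^2$ norm of a potential follows the approach of \cite{dBL}.

\subsection{Main results}
\begin{condition}\label{cond}
The exponent satisfies $1<p<\infty$, and $f\in C^\infty(\T)$ is a strictly positive probability density.
\end{condition}
\noindent Let $\sigma$ be the solution on $[0,\infty)$, analytic at $0$, of
\begin{equation}\label{eq:ode}
2z\sigma'=\sigma(1-\sigma^2)+\frac z2(p-1-\sigma^2),\qquad\sigma(0)=1
\end{equation}
(see Lemma \ref{lem:flow}), and set
\[
\beta_p=\frac{2}{(8\pi)^{p/2}}\exp\left(-\int_0^1\frac{\sigma^2-1}{2z}\,dz-\int_1^\infty\frac{\sigma^2-p+1}{2z}\,dz\right).
\]
For instance $\beta_2=1/(4\pi)$.

\begin{theorem}\label{thm}
Assume Condition \ref{cond}. The following estimates hold as $R\to\infty$, uniformly in $(n_1,n_2)$.
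\begin{enumerate}[(i)]
\item For every $\varepsilon>0$,
\[
\E W_p^p=\beta_p\Big(\frac{\log R}R\Big)^{p/2}\left(\int_{\T}f^{1-p/2}\,dx+O\big((\log R)^{-1+\varepsilon}\big)\right).
\]
\item There is $\alpha>0$, depending only on $p$, such that
\[
\E\Big|R^{p/2}(\log R)^{1-p/2}\big(W_p^p-\E W_p^p\big)-2\pi p\beta_p\,U\Big|^2=O\big((\log R)^{-\alpha}\big).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Assume Condition \ref{cond}, let $\min(n_1,n_2)\to\infty$, and let the $\mathcal Z_k$ be independent standard Gaussian variables. Then
\[
\Var W_p^p\sim 8\pi^2p^2\beta_p^2\,\frac{(\log R)^{p-2}}{R^p}\sum_{k}\frac1{\lambda_k^2},
\qquad
\frac{R^{p/2}\,(W_p^p-\E W_p^p)}{2\pi p\beta_p(\log R)^{p/2-1}}\ \xrightarrow{\ \mathrm{law}\ }\ \sum_{k}\frac{\mathcal Z_k^2-1}{\lambda_k}.
\]
If $f\equiv1$, then $U$ does not depend on $p$, and
\[
\log R\,\Big(\frac{W_p}{\E W_p}-1\Big)=2\pi U+o_{L^1}(1)\ \xrightarrow{\ \mathrm{law}\ }\ \frac1{2\pi}\sum_{k\in\mathbb Z^2\setminus\{0\}}\frac{\mathcal Z_k^2-1}{|k|^2}.
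\]
\end{corollary}

\begin{remark}
The limit has a positive third cumulant, so the normal approximation fails for every $p>1$. For $f\equiv1$, the correlation between the costs with any two exponents in $(1,\infty)$ tends to one. For general $f$, the exponent affects the shape of the limit only through the weight in \eqref{eq:eig}. Letting $n_2\to\infty$ in Theorem \ref{thm} gives the same results for the one-sample cost $W_p^p(\mu,f\,dx)$, with $R=n_1$.
\end{remark}

\begin{remark}
The endpoint $p=1$ is not covered. The proof uses that the two eigenvalues of the Hessian of $|u|^p$ have a bounded ratio.
\end{remark}

\subsection{Plan of the paper}
Section \ref{sec:back} fixes the notation and states the results quoted from the literature. Section \ref{sec:main} describes the multiscale construction and proves the main results. The error that the construction makes on the cost is larger than the fluctuations, so the two costs cannot simply be compared. Instead we run the construction twice, with slightly different sources, and use the difference as a test function in the optimality conditions. The auxiliary results are proved in Section \ref{sec:aux}.

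\section{Background and notation}\label{sec:back}
\subsection{Scales and orders of magnitude}
Write $c(u)=|u|^p$, let $c^*$ be its Legendre transform, and put $p'=p/(p-1)$, $h=R^{-1/2}$ and $\vartheta=f^{1-p/2}$. Fix a large integer $M$, to be chosen in terms of $p$ and $\varepsilon$, and set
\[
K=(\log\log R)^2,\qquad L=\lfloor e^{-3K}\sqrt R\rfloor,\qquad N=e^{-K}L,\qquad T=1+\frac{\log N-(M+1)K}{4\pi}.
\]
Thus $8\pi T=\log R+O(K)$. Constants in $\lesssim$ may depend on $p,f,M$ and on the orders of the moments and derivatives involved. The letter $g$ stands for $T^{C/M}$, where $C$ \emph{depends only on $p$} and may change from line to line.

Random fields are regarded as functions on $\Omega\times\T$, and $\|\cdot\|_m$ is the $L^m$ norm on that space. For random variables and fields we use three terms.
\begin{itemize}
\item $X=\cO(Y)$ means that $\|X/Y\|_m\lesssim1$ for every $m<\infty$.
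\item $X$ is \emph{tame} if every $\|X\|_m$ is bounded by some power of $T$.
\item $X$ is \emph{negligible} if $\|X\|_m=O(T^{-D})$ for all $m,D$. We write $X\simeq Y$ if $X-Y$ is negligible.
\end{itemize}
The number $e^{-K}$ is negligible, while $e^K=R^{o(1)}$. The product of a tame and a negligible quantity is negligible. By interpolation, a tame quantity with negligible $L^1$ norm is negligible.

\subsection{Transport plans}
A \emph{plan} is a law $\pi$ of $(x,u)\in\T\times\R^2$ under which $x\sim\mu$ and $x+hu\sim\nu$. Hence
\[
\cC:=R^{p/2}W_p^p=\min_\pi\int c(u)\,d\pi .
\]
Let $\pi_*$ be an optimal plan, chosen as a measurable function of $(\mu,\nu)$. Let $\eta(x)=\prod_{i=1}^2L(1-L|x_i|)_+$. For a plan $\pi$, let $\tilde\pi$ be the law of $(x+x',u)$, where $x'$ is independent with density $\eta$. Under $\tilde\pi$, the points $x$ and $x+hu$ have densities $\mu*\eta$ and $\nu*\eta$.

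Let $\mathcal E$ be the event that both of these densities are uniformly within $e^{-K}$ of $f$. Bernstein's inequality on a fine grid gives $\mathbb P(\mathcal E^c)=O(R^{-D})$ for every $D$. Since $|u|\le1/h$ under $\pi_*$ and $\eta\le L^2$, the event $\mathcal E^c$ contributes only negligible terms below, and we omit them.

Put $k_i=\lceil e^{-K}n_i\rceil$. Let $\cG$ be the $\sigma$-field generated by the first $n_i-k_i$ points of sample $i$, for $i=1,2$, and by independent auxiliary randomness. Set $\omega'=\E[\omega\mid\cG]$. For $\cG$-measurable $F(x,u)$ define
\[
\A[F]=\E\Big[\int F(X_{n_1},u)\,\pi_*(du\mid X_{n_1})\Bigm|\cG\Big],\qquad\langle F\rangle=\A[f^{-p/2}F].
\]
If $F$ depends only on $x$, then $\A[F]=\int fF$ and $\langle F\rangle=\int\vartheta F$.

\subsection{Quoted results}
\begin{enumerate}[(Q1)]
\item \cite{AKT,Led} The empirical measure of $n$ uniform points in the unit square satisfies $\E W_m^m\le C_m(\log(n+1)/n)^{m/2}$ with respect to the uniform law, for each $1\le m<\infty$.
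\item \cite[Theorem 1.1]{Zhai} Let $V_1,\dots,V_n$ be i.i.d.\ centered vectors in $\R^d$ with $|V_i|\le\Lambda$. The $W_2$ distance from the law of $n^{-1/2}\sum V_i$ to the centered Gaussian law with the same covariance is at most $5\sqrt d\,\Lambda(1+\log n)/\sqrt n$.
\item \cite{BH} Let $\mathsf M$ be the Hardy--Littlewood maximal operator. For $k=1,2$ and $F\in C^k(\R^2)$, the Taylor polynomial of $F$ of degree $k-1$ at $x$ differs from $F(x')$ by at most $C|x-x'|^k\big(\mathsf M|\nabla^kF|(x)+\mathsf M|\nabla^kF|(x')\big)$.
\item \cite[Theorems 2.2 and 3.1]{Kaz} Let $\mathcal M$ be a continuous local martingale with $\mathcal M_0=0$ and $\E([\mathcal M]_\infty-[\mathcal M]_\varsigma\mid\mathcal F_\varsigma)\le\Lambda$ for all stopping times $\varsigma$. Then $\E(e^{[\mathcal M]_\infty/(2\Lambda)}\mid\mathcal F_0)\le2$. Moreover $\E(e^{q_0(\mathcal M_\infty-[\mathcal M]_\infty/2)}\mid\mathcal F_0)\le C$, where $q_0>1$ and $C$ depend only on $\Lambda$.
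\end{enumerate}

\subsection{A Monge--Amp\`ere flow}
Lemma \ref{lem:flow} provides a radial, self-similar solution $\Phi(t,b)$, $t>0$, $b\in\R^2$, of
\begin{equation}\label{eq:MA}
\partial_t\Phi=\sqrt{\det H},\qquad H:=\nabla_b^2\Phi,\qquad\Phi(0+,\cdot)=c .
\end{equation}
It represents the effective cost of a flux $b$ when noise of total variance $t$ per coordinate remains at finer scales. Put $\rho=(t+|b|^2)^{1/2}$ and $\Hb=\partial_t\Phi(T,0)$. Then
\begin{equation}\label{eq:Hbar}
H(T,0)=\Hb I,\qquad \Hb=4\pi p\beta_p(8\pi T)^{p/2-1}.
\end{equation}
For $t\ge1$ and $b,b'\in\R^2$, write $\mathsf d=1+|b-b'|$ and $\rho=\rho(t,b)$, and define
\[
Z(b,b')=(\rho+\mathsf d)^{p-2}\mathsf d^2,\qquad\Xi(b,b')=Z(b,b')\min(1,\mathsf d/\rho).
\]
Finally, $B(v,y)=c(v)+c^*(y)-v\cdot y\ge0$ is the Fenchel gap.

\subsection{Harmonic analysis and white noise}
For $\ell\in2\pi\mathbb Z^2$ let $e_\ell(x)=e^{i\ell\cdot x}$. Let $G_0$ and $G$ be the inverses of $-\Delta$ and $-\dv(f^{p/2}\nabla)$ on distributions of zero mass. The additive constant in $G$ is fixed by orthogonality to $f$.

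We use a continuous version of the needlet decomposition. Fix a smooth window $\chi$ supported in $[1/2,2]$ with $\int\chi(r)^2dr/r=4\pi$, and put $N_s=e^{4\pi s}$. A real white noise $\xi$ on $\T$ can be written as $\xi=\xi_\infty$, where
\[
\hat\xi_s(0)=\hat\xi(0),\qquad\hat\xi_s(\ell)=\int_{-\infty}^s\chi(|\ell|/N_{s'})\,d\mathsf B_\ell(s')\quad(\ell\ne0).
\]
The $\mathsf B_\ell$ are standard complex Brownian motions, independent apart from the relation $\mathsf B_{-\ell}=\overline{\mathsf B_\ell}$. Define $s_0$ by $N_{s_0}=e^K$, and set
\[
\xi^\flat=\xi_{s_0},\qquad\omega^\flat=\sqrt f\,\xi^\flat-f\int\sqrt f\,\xi^\flat .
\]
The process $(\xi_s)$ is taken $\cG$-measurable and coupled to the data as in Lemma \ref{lem:coupling}.

\section{Proofs of the main results}\label{sec:main}
\subsection{The multiscale construction}
Let $\gamma$ be a deterministic trigonometric polynomial of mean zero. We evolve a clock $t$, a vector field $b$ and two scalar fields $\phi,\psi$. At time $s_0$,
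\[
t=T,\qquad b=b_{\rm in}:=f^{(p-1)/2}\nabla G(\omega^\flat+\gamma),\qquad\phi=\psi=0 .
\]
At every later time $s$ we put
\[
j=b_{\rm in}+\nabla G_0(\xi_s-\xi^\flat)+\nabla^\perp\psi,\qquad w=\Hb b_{\rm in}+\nabla\phi,\qquad y=\nabla_b\Phi(t,b).
\]
The residuals are $r_1=j-b$ and $r_2=w-y$. Define real symbols $a_1,a_2$, depending on $(t,b,\ell)$, by
\[
a_2=\frac1{\ell\cdot H^{-1}\ell},\qquad a_2H^{-1}\ell=\frac{\ell}{|\ell|^2}+a_1\ell^\perp .
\]
Both are even in $\ell$ and homogeneous of degree $-2$. Let $t_i=T^{1-i/M}$. Stage $i=1,\dots,M$ has three parts.
\begin{itemize}
\item \emph{Pause.} The quantities $t,b,\phi,\psi$ stay frozen for a time $K/(4\pi)$.
\item \emph{Run.} The clock decreases at unit speed from $t_{i-1}$ to $t_i$. For each $x$, with coefficients evaluated at $(t,b(x))$,
\[
db=\sum_\ell i\,a_2H^{-1}\ell\;e_\ell\,d\hat\xi_s(\ell),\qquad d\psi=\sum_\ell a_1e_\ell\,d\hat\xi_s(\ell),\qquad d\phi=\sum_\ell a_2e_\ell\,d\hat\xi_s(\ell).
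\]
\item \emph{Correction.} The field $b$ is replaced by the solution $b^+$ of $\nabla_b\Phi(t_i,b^+)=w$.
\end{itemize}
After stage $M$ we have $t=1$, $N_s=N$ and $y=w$. As a last step, we replace $\xi_s$ by $\xi*\eta$ in the definition of $j$, and we set
\[
\zeta=\Hb\,G(\omega^\flat+\gamma)+f^{(1-p)/2}\phi .
\]
Superscripts $0$ and $1$ refer to the constructions with sources $0$ and $\gamma$, driven by the same noise. We write $\delta b=b^1-b^0$, and similarly for the other fields.

\begin{proposition}\label{prop}
There are $q>1$ and $\kappa\in(0,1/2]$, depending only on $p$, with the following property. Let $M$ be large, let $\tau=T^{\kappa/3}$, and let $\gamma=\tau\cos(\ell\cdot x)$ or $\tau\sin(\ell\cdot x)$ with $0<|\ell|\le\tau$. Then, uniformly in $\gamma$, the final fields satisfy:
\begin{enumerate}[(a)]
\item For both sources, $r_1=\cO(g)$, $\rho=\cO(\sqrt T)$ and $\nabla\zeta\simeq f^{(1-p)/2}y$. The fields $N^{-1}\nabla b$, $\nabla\zeta$ and $N^{-1}\nabla^2\zeta$ are tame. Also $\zeta^0\simeq\Hb G\omega^\flat$.
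\item There are $C^1$ fields $J^0\simeq\sqrt f\,j^0$ and $J\simeq\sqrt f\,\delta j$ with $-\dv J^0=\omega*\eta$ and $-\dv J=\gamma$.
\item $\|\rho^{p-2}\|_{q^2}+\|\Xi(b^0,b^1)\|_1\lesssim g\Hb$.
\item $\E\big|\int\vartheta\,r_1^0\cdot\delta y\big|\lesssim g\Hb$.
\item $\mathcal D:=\int\vartheta\,(y^0\cdot j^0-c^*(y^0))$ satisfies $|\E\mathcal D-\Phi(T,0)\int\vartheta|\lesssim g\Hb$.
\end{enumerate}
\end{proposition}
\noindent The proof is given in Subsection \ref{sub:prop}. Decreasing $q$ if necessary, we assume that $q_1:=2q/(q+1)\le p'$.

\subsection{Proof of Theorem \ref{thm}}
Define the conditional potential
\[
\zeta_*(x)=-hn_1\,\E[\cC\mid\cG,X_{n_1}=x].
\]
The cost is Lipschitz in $X_{n_1}$. Moving this point while keeping the weights and endpoints of $\pi_*$ gives a $C^1$ majorant that touches the cost. Hence, almost everywhere,
\begin{equation}\label{eq:envelope}
-hn_1\nabla_{X_{n_1}}\cC=\int\nabla c(u)\,\pi_*(du\mid X_{n_1}).
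\end{equation}
It follows that $\int V\cdot\nabla\zeta_*=\A[f^{-1}V\cdot\nabla c(u)]$ for $\cG$-measurable fields $V$.

By Lemmas \ref{lem:comp} and \ref{lem:transfer}, $\A[c(u)]$ is tame. H\"older's inequality therefore lets us discard negligible fields when they are paired with $u$, $\nabla c(u)$ or $\nabla\zeta_*$. In what follows, $v=\sqrt{f(x)}\,u$, $t=1$ and $\rho=\rho(1,b^0)$.

\smallskip\noindent\emph{Step 1: two identities.}
By Proposition \ref{prop}(a),(b) and Lemma \ref{lem:transfer}, for $i=0,1$,
\begin{equation}\label{eq:div}
\langle y^i\cdot v\rangle\simeq\A[\nabla\zeta^i\cdot u]\simeq\E\Big[\int\nabla\zeta^i\cdot J^0\Bigm|\cG\Big]\simeq\langle y^i\cdot j^0\rangle .
\end{equation}
Since $\nabla c(u)=f^{(1-p)/2}\nabla c(v)$, we also have
\begin{equation}\label{eq:curl}
\int\gamma\,(\zeta_*-\zeta^0)=\int J\cdot\nabla(\zeta_*-\zeta^0)\simeq\big\langle\delta j\cdot(\nabla c(v)-y^0)\big\rangle .
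\end{equation}

\smallskip\noindent\emph{Step 2: the optimal plan is close to the construction.}
By \eqref{eq:div} and Lemma \ref{lem:transfer},
\begin{equation}\label{eq:gap}
\langle B(v,y^0)\rangle\simeq\E[\cC\mid\cG]-\mathcal D .
\end{equation}
Apply Lemma \ref{lem:comp} to the flux $J^0$ and the field $F=b^0/\sqrt f$, with $m=(p+2)q/(q-1)$. It gives a plan $\pi'$ such that $v-b^0(x)$ has norm $\cO(g)$ in $L^m(\tilde\pi')$. By Lemma \ref{lem:transfer}(i),
\[
\cC\le\int c(u)\,d\tilde\pi'\simeq\int f^{-p/2}B(v,y^0)\,d\tilde\pi'+\mathcal D .
\]
Lemma \ref{lem:ineq}(iii) gives $B(v,y^0)\lesssim Z(b^0,v)\lesssim\rho^{p-2}(1+|v-b^0|)^{p+2}$. So the last integral is $\cO(g)\,\|\rho^{p-2}\|_{L^q(\T)}$. We insert this in \eqref{eq:gap} and use Lemma \ref{lem:ineq}(iii) and Proposition \ref{prop}(c), obtaining
\begin{equation}\label{eq:Z}
\big\|\langle Z(b^0,v)\rangle\big\|_q\lesssim g\Hb .
\end{equation}
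If $p\ge2$, then $\rho^{p-2}=\cO(\Hb)$, so \eqref{eq:Z} holds for all moments.

Taking expectations in \eqref{eq:gap} and using Proposition \ref{prop}(e), we get
\[
\Big|\E\cC-\Phi(T,0)\int\vartheta\Big|\lesssim g\Hb .
\]
Here $\Phi(T,0)=\beta_p(\log R)^{p/2}+O(K\Hb)$. Since $M$ is arbitrarily large, this proves (i).

\smallskip\noindent\emph{Step 3: the low modes of the potential.}
Define $v^\sharp$ by $\nabla_b\Phi(1,v^\sharp)=\nabla c(v)$. By \eqref{eq:div}, $\langle\delta y\cdot(v-j^0)\rangle\simeq0$. Subtracting this from \eqref{eq:curl} gives
\begin{align*}
\int\gamma\,(\zeta_*-\zeta^0)\simeq{}&\big\langle\delta b\cdot(\nabla_b\Phi(1,v^\sharp)-y^0)-\delta y\cdot(v^\sharp-b^0)\big\rangle+\big\langle\delta y\cdot(v^\sharp-v)\big\rangle\\
&+\big\langle\delta r_1\cdot(\nabla c(v)-y^0)\big\rangle+\int\vartheta\,r_1^0\cdot\delta y .
\end{align*}
By Lemma \ref{lem:ineq}(ii),(iii), the first two integrands are $\lesssim Z(b^0,v)+\Xi(b^0,b^1)$.

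With $\mathsf d=1+|v-b^0|$ we have $|\nabla c(v)-y^0|\lesssim(\rho+\mathsf d)^{p-2}\mathsf d$. Distinguishing whether $|\delta r_1|\le\mathsf d$ or not, the third integrand is $\lesssim Z(b^0,v)+\rho^{p-2}(1+|\delta r_1|)^{p+2}$.

By \eqref{eq:Z} and Proposition \ref{prop}(a),(c),(d), each of the four terms has $L^1$ norm $\lesssim g\Hb$. Dividing by $\tau$,
\begin{equation}\label{eq:low}
\E\Big|\int(\zeta_*-\zeta^0)\,e_\ell\Big|\lesssim g\Hb/\tau,\qquad0<|\ell|\le\tau .
\end{equation}

\smallskip\noindent\emph{Step 4: the remaining modes.}
With $Z=Z(b^0,v)$, we have
\[
|\nabla c(v)-y^0|\lesssim(\rho^{p-2}Z)^{1/2}+\mathbf 1_{\{p>2\}}Z^{1/p'} .
\]
By \eqref{eq:envelope} and the inequalities of Jensen and H\"older, up to a negligible term,
\[
\|\nabla(\zeta_*-\zeta^0)\|_{L^{q_1}(\T)}\lesssim\|\rho^{p-2}\|_{L^q(\T)}^{1/2}\langle Z\rangle^{1/2}+\mathbf 1_{\{p>2\}}\langle Z\rangle^{1/p'} .
\]
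The right side has norm $\lesssim g\Hb$ in $L^{2q}(\Omega)$. For the last term, we use that $\Hb\gtrsim1$ and that all moments are available in \eqref{eq:Z} when $p>2$. By Sobolev's embedding, the same bound holds for $\|\zeta_*-\zeta^0\|_{\dot H^\theta}$, where $\theta=2-2/q_1\in(0,1)$.

Interpolating with \eqref{eq:low}, each Fourier coefficient there has norm $\lesssim g\Hb\tau^{-2a}$ in $L^2(\Omega)$, for some $a=a(p)\in(0,1)$. We use this bound for $|\ell|\le\tau^a$ and the $\dot H^\theta$ bound for larger $|\ell|$. By Proposition \ref{prop}(a) and Lemma \ref{lem:coupling}, we may replace $\zeta^0$ by $\Hb G\omega'$. Thus
\begin{equation}\label{eq:V}
\mathcal V_1:=\E\,\|\zeta_*-\Hb G\omega'\|^2_{L^2(\T)/\R}\lesssim g\Hb^2\tau^{-2a\theta}.
\end{equation}
The numbers $a,\theta,\kappa$ depend only on $p$. So we can choose $M$ to make the right side $\lesssim\Hb^2T^{-\alpha}$, with $\alpha=\alpha(p)\in(0,1)$.

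The same bound holds for the quantity $\mathcal V_2$ obtained by exchanging the two samples. Lemma \ref{lem:var} then gives $\Var(\cC-\frac12\Hb U)\lesssim\Hb^2T^{-\alpha}$. Since $\E U=0$, statement (ii) follows from \eqref{eq:Hbar}. \qed

\subsection{Proof of Corollary \ref{cor}}
The brackets in \eqref{eq:U} are centered and orthogonal, with common variance $2(1-R^2n_1^{-3}-R^2n_2^{-3})$. By the central limit theorem and the law of large numbers, any finite family of them converges jointly in law to the variables $\mathcal Z_k^2-1$. Hence $U$ converges in law to $\sum_k(\mathcal Z_k^2-1)/\lambda_k$, and its variance converges too. The first two assertions now follow from Theorem \ref{thm}(ii).

If $f\equiv1$, the theorem shows that $X=W_p^p/\E W_p^p-1$ satisfies $X\log R=2\pi pU+o_{L^2}(1)$. It remains to use $|(1+X)^{1/p}-1-X/p|\le X^2$. \qed

\section{Auxiliary results}\label{sec:aux}
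\subsection{The effective cost}
\begin{lemma}\label{lem:flow}
There is a smooth radial solution of \eqref{eq:MA} with $\Phi(t,b)=t^{p/2}\Phi(1,b/\sqrt t)$ and $\Phi(t,0)=\beta_p(8\pi t)^{p/2}$. It satisfies $H\asymp\rho^{p-2}I$ and $|\nabla_b^k\Phi|\lesssim\rho^{p-k}$ for every $k$. At $t=1$,
\[
|\Phi-c|\lesssim\rho^{p-2},\qquad|\nabla_b\Phi-\nabla c|\lesssim\rho^{p-3}.
\]
\end{lemma}
\begin{proof}
Near $z=0$, equation \eqref{eq:ode} reads $z\sigma'=-(\sigma-1)+\frac{p-2}8\cdot2z+\cdots$. The coefficient $-1$ is not a positive integer, so the Briot--Bouquet theorem gives a unique analytic solution. The right side of \eqref{eq:ode} has the sign of $p-2$ at $\sigma=1$ and the opposite sign at $\sigma=\sqrt{p-1}$. Hence $\sigma$ is global and stays between these two values.

For large $z$,
\[
(\sigma-\sqrt{p-1})'=-\tfrac14(\sigma+\sqrt{p-1})(\sigma-\sqrt{p-1})+O(1/z),
\]
so $\sigma=\sqrt{p-1}+O(1/z)$. Differentiating the equation $k$ times gives, by induction, $(\sigma^{(k)})'=(-\sigma/2+O(1/z))\sigma^{(k)}+O(z^{-k-1})$. Therefore $\sigma^{(k)}=O(z^{-k-1})$.

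For $r=|b|$ put
\[
V(r)=\frac p2(8\pi)^{p/2}\beta_p\,r\exp\int_0^{r^2}\frac{\sigma^2-1}{2z}\,dz,\qquad D=\frac{\sigma(r^2)V}r,\qquad\Phi(1,b)=\frac{2D+rV}p .
\]
By the definition of $\beta_p$, we have $V=pr^{p-1}(1+O(r^{-2}))$. Moreover $rV'=\sigma^2V$, and \eqref{eq:ode} gives $2D'=(p-1-\sigma^2)V$. Thus $\partial_r\Phi(1,\cdot)=V$.

The eigenvalues of $H$ at $t=1$ are therefore $V/r$ and $\sigma^2V/r$, so $\sqrt{\det H}=D$. The self-similar extension has $\partial_t\Phi=\frac12(p\Phi-rV)=D$ at $t=1$, which proves \eqref{eq:MA}. The bounds follow from those on $\sigma$, since $V/r$ and $D$ are smooth functions of $r^2$.
\end{proof}

\begin{lemma}\label{lem:ineq}
Let $t\ge1$, and write $y(b)=\nabla_b\Phi(t,b)$, $\rho=\rho(t,b)$ and $e=|b'-b|$.
\begin{enumerate}[(i)]
\item We have $|y(b')-y(b)|\asymp(\rho+e)^{p-2}e$ and $(y(b')-y(b))\cdot(b'-b)\asymp(\rho+e)^{p-2}e^2$. Also $Z(b,b')\asymp Z(b',b)\gtrsim\rho^{p-2}(1+e)$, and $Z(b,b'')\lesssim Z(b,b')+Z(b',b'')$.
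\item $\big|(y(b')-y(b))\cdot(b''-b)-(y(b'')-y(b))\cdot(b'-b)\big|\lesssim Z(b,b')+\Xi(b,b'')$.
\item Let $t=1$ and $y(v^\sharp)=\nabla c(v)$. Then $|v^\sharp-v|\lesssim1/\rho(1,v)$, and
\[
B(v,y(b))+\rho^{p-2}\asymp Z(b,v),\qquad|y(b'')-y(b)|\,|v^\sharp-v|\lesssim Z(b,v)+\Xi(b,b'').
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Since $p>1$, the average of $\rho(t,\cdot)^{p-2}$ over the segment $[b,b']$ is of order $(\rho+e)^{p-2}$. Moreover $\rho(t,b)+e\asymp\rho(t,b')+e$, and $e\mapsto(\rho+e)^{p-2}e$ is increasing. This gives (i). For its last inequality, compare $|b-b''|$ with the longer of the other two sides.

In (ii), if $|b''-b|\le e$, then both products are $\lesssim Z(b,b')$. Otherwise both are $\lesssim Z(b,b'')$, which suffices when $|b''-b|>\rho/2$. In the remaining case we expand $y$ around $b$. The quadratic terms cancel because $H$ is symmetric, leaving $O(\rho^{p-3}|b''-b|^3)$.

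The first bound in (iii) follows from (i) and Lemma \ref{lem:flow}. It shows that $y(b)=\nabla c(b_*)$ with $|b_*-b|\lesssim1$. We have $B(v,\nabla c(b_*))\asymp(|b_*|+|v-b_*|)^{p-2}|v-b_*|^2$, and this gives the second assertion.

For the last one, note that $|y(b'')-y(b)|\lesssim Z(b,b'')$. If $|v-b|\le\rho/2$, then $|v^\sharp-v|\lesssim1/\rho$, which suffices. Otherwise $Z(b,v)\gtrsim\rho^p$, and we use $|y(b'')-y(b)|\lesssim\rho^{p-1}+\Xi(b,b'')$.
\end{proof}

\subsection{From the samples to the continuum}
\begin{lemma}\label{lem:coupling}
The process $(\xi_s)$ can be chosen $\cG$-measurable in such a way that
\[
\E\big\|\omega*\eta-\omega^\flat-\sqrt f\,(\xi*\eta-\xi^\flat)\big\|_{H^{-1}}^2+\E\|\omega'-\omega^\flat\|^2_{H^{-2}}
\]
is negligible.
\end{lemma}
\begin{proof}
Apply (Q2) to the $\cG$-measurable part of each sample, with the centered vectors formed by $e_\ell/|\ell|$ for $0<|\ell|\le e^KL$. The dimension is $O(e^{2K}L^2)$ and $\Lambda\lesssim\sqrt{\log R}$. So the error is $O(e^{-2K}(\log R)^{3/2})$.

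Each Fourier coefficient of $\omega-\omega'$ has variance $O(e^{-K})$. The covariance of $\omega'$ is $1-O(e^{-K})$ times that of $\omega^{\rm G}:=\sqrt f\xi-f\,\xi(\sqrt f)$. We thus obtain a $\cG$-measurable white noise for which
\[
\E\sum_{0<|\ell|\le e^KL}|\ell|^{-2}\,|\hat\omega(\ell)-\hat\omega^{\rm G}(\ell)|^2
\]
is negligible, and likewise with $\omega'$ in place of $\omega$. The Brownian motions are then sampled conditionally on $\xi$.

Higher frequencies contribute negligibly to the $H^{-2}$ norms. After convolution with $\eta$ they also contribute negligibly to the $H^{-1}$ norms, because $\sum|\hat\eta(\ell)|^2\lesssim L^2$.

The commutator $(\sqrt f\xi)*\eta-\sqrt f(\xi*\eta)$ has bounded pointwise variance, and its Fourier coefficients have variance $O(L^{-2})$. Its mean square $H^{-1}$ norm is therefore $O(L^{-2}\log L)$. Finally, $f*\eta-f=O(1/L)$, and $\xi-\xi^\flat$ has negligible $H^{-2}$ norm. These estimates give the claim.
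\end{proof}

\begin{lemma}\label{lem:comp}
Let $J$ be a tame $C^1$ field with $-\dv J=\omega*\eta$. Let $F$ be a $C^1$ field with $N^{-1}\nabla F$ tame and $J/f-F=\cO(\Lambda)$, for a number $\Lambda\ge\sqrt K$. For each $m\ge1$ there is, on $\mathcal E$, a plan $\pi'$ with
\[
\Big(\int|u-F(x)|^m\,d\tilde\pi'\Big)^{1/m}=\cO(\Lambda).
\]
In particular $\cC$ is tame.
\end{lemma}
\begin{proof}
Cut $\T$ into squares of side $1/L$, and spread the mass of $\mu$ uniformly in each square. Averaging the result over translations of the grid gives $\mu*\eta$.

Within a square, the conditional law of a sample point is the image of the uniform law under the Knothe map, which moves points by $O(L^{-2})=O(h)$. Except with probability $O(R^{-D})$, every square holds at least a constant times $R/L^2\asymp e^{6K}$ points. Applying (Q1) in each square and using convexity gives $W_{m'}(\mu,\mu*\eta)=\cO(h\sqrt K)$ for each $m'$. The same holds for $\nu$.

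On $\mathcal E$, the densities $f_\theta=(1-\theta)\mu*\eta+\theta\,\nu*\eta$ solve $\partial_\theta f_\theta+\dv(hJ)=0$. So the flow $x_\theta$ of the Lipschitz field $hJ/f_\theta$, started from $f_0$, has density $f_\theta$. Glue this flow at both ends to optimal couplings for $W_{2m}$, and call the result $\pi'$. Under $\tilde\pi'$,
\[
u=u'+\int_0^1\frac J{f_\theta}(x_\theta)\,d\theta+u'',\qquad d(x,x_\theta)\lesssim\frac1L+h|u'|+h\int_0^1|J(x_{\theta'})|\,d\theta',
\]
where $u',u''$ have $L^{2m}$ norms $\cO(\sqrt K)$.

The points $x$ and $x_\theta$ have bounded densities. Hence $J/f_\theta$ can be replaced by $F$ at a cost $\cO(\Lambda)$. By (Q3) and the maximal inequality, $F(x_\theta)-F(x)$ has negligible $L^m$ norm, since $N/L$ and $hN$ are negligible.

For the last assertion take $F=0$ and $J=\nabla G_0(\omega*\eta)$. At each point, $J$ is a sum of independent centered bounded terms with total variance $O(T)$. So $J=\cO(\sqrt T)$ by Bernstein's inequality.
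\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\zeta$ be $\cG$-measurable, with $\nabla\zeta$ and $N^{-1}\nabla^2\zeta$ tame.
\begin{enumerate}[(i)]
\item If $\pi$ is a plan with tame cost, then $\int\nabla\zeta(x)\cdot u\,d\tilde\pi\simeq\int\zeta\,(\omega*\eta)$ on $\mathcal E$.
\item $\A[c(u)]\simeq\E[\cC\mid\cG]$ and $\A[\nabla\zeta\cdot u]\simeq\E[\int\zeta\,(\omega*\eta)\mid\cG]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $0<\theta<\min(1,p-1)$.

(i) We have $\int\zeta\,(\omega*\eta)=h^{-1}\int(\zeta(x+hu)-\zeta(x))\,d\tilde\pi$. Put $Q=\mathsf M(|\nabla\zeta|+N^{-1}|\nabla^2\zeta|)$, which is tame. By (Q3) with $k=1$ and $k=2$,
\[
\big|h^{-1}(\zeta(x+hu)-\zeta(x))-\nabla\zeta(x)\cdot u\big|\lesssim(hN)^\theta|u|^{1+\theta}\,(Q(x)+Q(x+hu)).
\]
Both points have bounded densities, so H\"older's inequality gives (i).

(ii) By exchangeability, $\A[F]$ is the conditional expectation given $\cG$ of the average of $\int F\,\pi_*(du\mid X_i)$ over the last $k_1$ points. Given $(\mu,\nu)$, these points are a uniformly chosen subset of the first sample. Consider Hilbert-valued terms determined by $(X_i,\mu,\nu)$. Their subset average differs from their full average by an error whose mean square is at most $1/k_1$ times the mean square of one term. We use this twice.

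First we bound the longest edge, by the argument of \cite{BJR}. Suppose that $\pi_*$ joins $x$ to $x_1$, at distance $\lambda$. Suppose that it also joins $x'$ to $x_1'$, where $x'$ is within $\epsilon\lambda$ of the midpoint of the first edge and $d(x',x_1')\le\epsilon\lambda$. Exchanging destinations would cost at most $2(1/2+2\epsilon)^p\lambda^p$, which is less than $\lambda^p$ for small $\epsilon=\epsilon(p)$. This contradicts optimality.

So all the mass near the midpoint travels at least $\epsilon\lambda$. On $\mathcal E$ this gives $\lambda\lesssim1/L$ or $\lambda^{p+2}\lesssim W_p^p$. Hence
\[
\max|u|^p\lesssim e^{3pK}+(R\,\cC)^{p/(p+2)} .
\]
The sampling error for $c(u)$ thus has mean square at most $k_1^{-1}\E[\cC\max|u|^p]$, which is bounded by a negative power of $R$. The error is also at most $e^K\cC$. By interpolation it is negligible, which proves the first claim.

For the second claim both sides are now tame, so it is enough to work in $L^1(\Omega)$. Replacing $\nabla\zeta$ by $\eta*\nabla\zeta$ in $\A[\nabla\zeta\cdot u]$ is a negligible change, because $N/L=e^{-K}$. The part where $|u|>e^K$ is negligible under both $\A$ and $\tilde\pi_*$, by H\"older's inequality and the bound $|u|\le e^{-\theta K}|u|^{1+\theta}$.

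For the rest, apply the sampling bound in $L^2(\T)$ to the terms
\[
\eta(\cdot-X_i)\int u\,\mathbf 1_{\{|u|\le e^K\}}\,\pi_*(du\mid X_i).
\]
The root mean square error is $\lesssim e^KL/\sqrt{k_1}\le e^{-K}$. Pairing with $\nabla\zeta$ gives $\A[\nabla\zeta\cdot u]\simeq\E[\int\nabla\zeta\cdot u\,d\tilde\pi_*\mid\cG]$, and (i) concludes the proof.
\end{proof}

\begin{lemma}\label{lem:var}
With $\mathcal V_1,\mathcal V_2$ as in \eqref{eq:V}, we have $\Var(\cC-\frac12\Hb U)\lesssim\mathcal V_1+\mathcal V_2$ up to a negligible term.
\end{lemma}
\begin{proof}
Reveal the points one at a time, starting with those in $\cG$, and add up the variances of the martingale differences.

By \eqref{eq:U}, the function $-hn_1\E[U\mid\cG,X_{n_1}=x]$ equals $2G\omega'(x)$ up to a term constant in $x$. Let $X_i$ be a point in $\cG$. By exchangeability, its martingale difference is $-(hn_1)^{-1}$ times a conditional expectation of the function $\zeta_*-\Hb G\omega'$, centered and evaluated at $X_i$. By Jensen's inequality, these points contribute $\lesssim n_1(hn_1)^{-2}\mathcal V_1\le\mathcal V_1$. The same argument applies to the second sample.

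The remaining points contribute $O(e^{-K})$ to the variance of $U$. For $\cC$, consider the step at which $k\le k_1$ points of the first sample are still hidden. Let $A_k$ be the average of $\int c(u)\,\pi_*(du\mid X_i)$ over these $k$ points. By \eqref{eq:envelope} and the embedding $W^{1,1}(\T)\subset L^2(\T)$, this step has variance $\lesssim(hn_1)^{-2}\E A_k^{2/p'}$.

Now $A_k\le(n_1/k)\cC$ and $\E[A_k\mid\mu,\nu]=\cC$. With $\iota=(2/p'-1)_+<1$, it follows that $\E A_k^{2/p'}\le(n_1/k)^\iota\,\E\cC^{2/p'}$. The sum over $k\le k_1$ of these variances is $\lesssim e^{-(1-\iota)K}\E\cC^{2/p'}$, which is negligible. The second sample is treated in the same way.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}\label{sub:prop}
Throughout, $\tau\le T^{1/6}$. The value of $\kappa$ is fixed in Step 4.

\smallskip\noindent\emph{Step 1: It\^o calculus.}
By Lemma \ref{lem:flow},
\begin{equation}\label{eq:symb}
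|\nabla_b^ka_1|\lesssim\rho^{-k}|\ell|^{-2},\qquad|\nabla_b^ka_2|\lesssim\rho^{p-2-k}|\ell|^{-2},
\end{equation}
and the same bounds hold after differentiation in the direction of $\ell$. So the equation for $b$ has smooth coefficients with bounded derivatives, and all fields in a run are smooth in $x$.

Averaging over the unit circle gives $\frac1{2\pi}\int(\theta\cdot H^{-1}\theta)^{-1}d\theta=\sqrt{\det H}$. Differentiating this identity in $H^{-1}$ yields
\[
\frac1\pi\int\frac{H^{-1}\theta\otimes H^{-1}\theta}{(\theta\cdot H^{-1}\theta)^2}\,d\theta=H^{-1}\sqrt{\det H}=:\Sigma .
\]
The covariance rate $\Sigma_s$ of $b(x)$ is a Riemann sum for this integral, so $\Sigma_s=\Sigma+O(1/N_s)$. In particular $\Sigma_s$ is bounded and $\tr\Sigma_s\ge1$.

By \eqref{eq:MA} and its derivatives, each of $\Phi$, $\nabla_b\Phi$ and $\partial_t\Phi$ solves $\partial_tF=\frac12\Sigma:\nabla_b^2F$. Along a run, the drift of each is therefore $O(|\nabla^2_bF|/N_s)$. Omitting these drifts,
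\begin{equation}\label{eq:ito}
dy=\sum_\ell i\ell\,a_2\,e_\ell\,d\hat\xi_s(\ell),\qquad dr_1=\sum_\ell(\nabla_x^\perp a_1)\,e_\ell\,d\hat\xi_s(\ell),\qquad dr_2=\sum_\ell(\nabla_xa_2)\,e_\ell\,d\hat\xi_s(\ell).
\end{equation}
Here $\nabla_x$ acts through $b(x)$.

Two such integrals at the same point, with symbols $m_1$ and $m_2$, have covariation rate $\sum_\ell\chi(|\ell|/N_s)^2\,m_1(\ell)\cdot m_2(-\ell)$. This has two consequences.
\begin{itemize}
\item The symbols of $b$ and $y$ are odd in $\ell$, and those of $r_1$ and $r_2$ are even. So the residuals have zero covariation with $b$ and $y$, for either source.
\item The symbol of $\delta b$ is parallel to $\ell^\perp$, and that of $\delta y$ is parallel to $\ell$. So the covariation term in $d(\delta b\cdot\delta y)$ vanishes.
\end{itemize}

\smallskip\noindent\emph{Step 2: pointwise bounds, and (a).}
Elliptic $L^m$ estimates give $b_{\rm in}^0=\cO(\sqrt K)$ and $\delta b_{\rm in}=\cO(\tau)$, and show that $e^{-kK}\nabla^kb_{\rm in}$ is tame. By \eqref{eq:Hbar}, the initial residuals are $r_1=0$, $r_2^0=\cO(\Hb KT^{-1/2})$ and $r_2^1=\cO(\Hb)$.

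We show by induction on the stage that $b$ and $N_s^{-k}\nabla^k(b,w)$ are tame for all $k$, and that $r_1=\cO(g)$.

Differentiate the equation of a run $k$ times in $x$. The volatility of $\nabla^kb$ is at most $Ct^{-1/2}|\nabla^kb|$, plus $N_s^k$ times a polynomial in the $N_s^{-k'}|\nabla^{k'}b|$ with $1\le k'<k$. The Burkholder--Davis--Gundy (BDG) and Gronwall inequalities give tameness, because $\int ds/t\le\log T$. The bounds for $w$ then follow from \eqref{eq:symb}.

For $k=1$ we need more. In a run that starts at $s_*$, the same argument gives
\[
\|\nabla b_s\|_m^2\lesssim T^{C_m}\|\nabla b_{s_*}\|_m^2+\int_{s_*}^s(1+s-s')^{C_m}N_{s'}^2\,ds',
\]
where we used $t(s')/t(s)\le1+s-s'$. The preceding pause has multiplied $N_s$ by $e^K$, so $\nabla b_{s_*}/N_{s_*}$ is negligible. Hence $\nabla b=\cO(N_s)$ throughout the run.

By \eqref{eq:symb} and \eqref{eq:ito}, the volatilities of $r_1$ and $r_2$ are $\cO(t^{-1/2})$ and $\cO(t^{-1/2}\rho^{p-2})$. So $r_1$ changes by $\cO(\sqrt{\log T})$ in a run. It changes by $\cO(\sqrt K)$ in a pause.

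In run $i$, the oscillation of $b$ is $\cO(\sqrt{t_{i-1}})$ and $\rho\ge\sqrt{t_i}$. Hence $\sup\rho/\inf\rho=\cO(T^{1/(2M)})$ over that run. Apply BDG to $r_2$ divided by the starting value of $\rho^{p-2}$. Since $r_2$ vanishes after each correction, this gives $r_2=\cO(g\rho^{p-2})$ at the end of the run. By Lemma \ref{lem:ineq}(i),
\begin{equation}\label{eq:corr}
b^+-b=\cO(g_0),\qquad g_0=T^{C_0/M},\quad C_0=C_0(p).
\end{equation}
The derivatives of the inverse of $\nabla_b\Phi(t,\cdot)$ are bounded by powers of $\rho$. So the correction preserves tameness of the rescaled derivatives, and the induction is complete. It also shows that $\rho=\cO(\sqrt T)$ for large $M$.

The last step of the construction adds to $r_1$ two fields. One is $\nabla G_0(\xi_s*\eta-\xi_s)$, which is negligible. The other is
\begin{equation}\label{eq:last}
\nabla G_0\big((\xi-\xi_s)*\eta\big)=\cO(\sqrt K),
\end{equation}
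which is centered, is independent of the past, and has only frequencies $|\ell|\ge N/2$.

Finally, the volatilities of $\phi$ and $\psi$ are $N_s^{-1}$ times tame fields, so $\phi$ and $\psi$ are negligible. Since $\nabla\zeta=f^{(1-p)/2}w+\phi\nabla f^{(1-p)/2}$, this proves (a).

\smallskip\noindent\emph{Step 3: proof of (b).}
Take $J=f^{p/2}\nabla G\gamma+\nabla^\perp(\sqrt f\,\delta\psi)$. For $J^0$, let $\psi_0=G_0(\xi*\eta-\xi^\flat)$, which is negligible. Then
\[
-\dv(\sqrt f\,j^0)=\omega^\flat+\sqrt f\,(\xi*\eta-\xi^\flat)-\nabla\sqrt f\cdot(\nabla\psi_0+\nabla^\perp\psi^0).
\]
The last term has negligible $H^{-1}$ norm. By Lemma \ref{lem:coupling}, the field $\nabla G_0\big(\omega*\eta+\dv(\sqrt fj^0)\big)$ is negligible in $L^2(\Omega\times\T)$. It is tame, by the end of the proof of Lemma \ref{lem:comp} and the $L^m$ boundedness of the Riesz transforms. So it is negligible. Adding it to $\sqrt fj^0$ gives $J^0$. This field is $C^1$, because $\omega*\eta$ and $\xi*\eta$ are H\"older continuous.

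\smallskip\noindent\emph{Step 4: proof of (c).}
Let $\Lambda\ge1$ bound $\Sigma_s$, and put $\epsilon=1/(8\Lambda)$ and $D=t+\epsilon|b|^2$. In a run, the process $t/D\in(0,1]$ has drift
\[
-\frac{\epsilon}{D^2}\Big(|b|^2+t\tr\Sigma_s-\frac{4\epsilon t}D\,b\cdot\Sigma_sb\Big)\le-\frac\epsilon{2\rho^2}.
\]
Hence, for every stopping time $\varsigma$ in the run,
\begin{equation}\label{eq:bmo}
\E\Big[\int_\varsigma^{\rm end}\rho^{-2}\,ds\Bigm|\mathcal F_\varsigma\Big]\le2/\epsilon .
\end{equation}

Write $\rho_i=\rho(t,b^i)$. Consider the process $\tilde Z=\delta b\cdot\delta y+\partial_t\Phi(t,b^0)$, which is comparable to $Z(b^0,b^1)$. By Step 1 and Lemma \ref{lem:ineq}(i), its drift is $O(\tilde Z/N_s)$.

Its volatility is $\lesssim\tilde Z(\rho_0^{-1}+\rho_1^{-1})$. Indeed, the term $\partial_t\Phi$ contributes $O(\rho_0^{p-3})$. If $|\delta b|\le\rho_0/2$, then \eqref{eq:symb} shows that $\delta b\cdot\delta y$ contributes $O(\rho_0^{p-3}|\delta b|^2)$. Otherwise $\rho_0+\rho_1\lesssim|\delta b|$ and $\tilde Z\asymp|\delta b|^p$. The contribution is then $O(|\delta b|^{p-1}+|\delta b|(\rho_0^{p-2}+\rho_1^{p-2}))$, which satisfies the same bound because $p>1$.

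So, over a run, $\tilde Z$ is multiplied by a bounded factor times the stochastic exponential of a martingale that satisfies the hypothesis of (Q4), by \eqref{eq:bmo}. The same is true of $\partial_t\Phi\asymp\rho^{p-2}$. Also, $\log\rho$ has drift and variance rate $O(\rho^{-2})$. By (Q4) there are $q_0>1$ and $\theta_0>0$, \emph{depending only on $p$}, such that
\begin{equation}\label{eq:rh}
\E[F_{\rm end}^{q_0}\mid\mathcal F_{\rm start}]\lesssim F_{\rm start}^{q_0}\qquad\text{for }F=\tilde Z,\ \rho_i^{p-2},\ \rho_i^{-\theta_0}.
\end{equation}

By \eqref{eq:corr}, the correction at stage $i$ changes $\rho$, up or down, by a factor $\cO(1+g_0/\sqrt{t_i})$. We have $g_0>\sqrt{t_i}$ for at most $2C_0+1$ values of $i$. So the product of these factors over all stages is $\cO(g)$. By Lemma \ref{lem:ineq}(i), a correction increases $\tilde Z$ to at most $C\tilde Z+\cO(g)(\rho_0^{p-2}+\rho_1^{p-2})$.

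Now iterate \eqref{eq:rh} over the $M$ stages, lowering the exponent slightly at each correction in order to use H\"older's inequality. Fix $q>1$ with $q^2<q_0$. Just before and just after each correction, we obtain
\[
\|\rho_i^{p-2}\|_{q^2}\lesssim g\Hb,\qquad\|\rho_i^{-\theta_0}\|_1\lesssim gT^{-\theta_0/2},\qquad\|\tilde Z\|_{q}\lesssim g\Hb\tau^2 .
\]
For $0<\kappa\le1/2$ we have $\Xi\lesssim Z^{1+\kappa}\rho^{-p\kappa}$, because $\min(1,\mathsf d/\rho)^2\lesssim Z/\rho^p$. Choose $\kappa$ so small that $(1+\kappa)/q+p\kappa/\theta_0\le1$. By H\"older's inequality and \eqref{eq:Hbar}, at the same times,
\[
\|\Xi(b^0,b^1)\|_1\lesssim g\,(\Hb\tau^2)^{1+\kappa}\,T^{-p\kappa/2}\lesssim g\Hb\,\tau^{3}T^{-\kappa}=g\Hb .
\]

\smallskip\noindent\emph{Step 5: proof of (d).}
We follow the quantity
\[
S=\int\vartheta\,(r_1^0\cdot\delta y-r_2^0\cdot\delta b).
\]
At the end $r_2=0$, so $S$ is then the integral in (d). Initially $S=\cO(\Hb K\tau T^{-1/2})=\cO(\Hb)$.

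In a run, the covariation terms in $dS$ vanish by Step 1, and the drift is $N_s^{-1}$ times a tame variable. In runs and in pauses, the martingale part is a sum of terms $\sum_\ell\big(\int F(x,\ell)e_\ell(x)\,dx\big)\,d\hat\xi_s(\ell)$. Here $F$ is homogeneous in $\ell$, and $N_sF$ and its angular derivative are tame on $|\ell|=N_s$. The Sobolev inequality on the circle and Parseval's identity give
\[
\sum_{N_s/2\le|\ell|\le2N_s}\Big|\int F(x,\ell)e_\ell\,dx\Big|^2\lesssim\int_{\T}\int_{\mathbb S^1}\big(|F(x,N_s\theta)|^2+|\partial_\theta F(x,N_s\theta)|^2\big)\,d\theta\,dx .
\]
This is $N_s^{-2}$ times a tame variable, and $N_s\ge e^K$. So runs and pauses change $S$ negligibly. The same holds for the addition of \eqref{eq:last}.

At a correction, $y^+=y+r_2$, $r_2^+=0$ and $r_1^+=r_1-(b^+-b)$. The jump of $S$ is
\[
\int\vartheta\,r_1^{0+}\cdot\delta r_2+\int\vartheta\,\big[(y^{0+}-y^0)\cdot\delta b-\delta y\cdot(b^{0+}-b^0)\big].
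\]
The first integrand is $\cO(g)(\rho_0^{p-2}+\rho_1^{p-2})$. By Lemma \ref{lem:ineq}(ii) and \eqref{eq:corr}, the second is at most $\cO(g)\rho_0^{p-2}+C\,\Xi(b^0,b^1)$ in absolute value. By Step 4, each of the $M$ jumps has $L^1$ norm $\lesssim g\Hb$.

\smallskip\noindent\emph{Step 6: proof of (e).}
For the source $0$, let
\[
\Theta=\int\vartheta\,(\Phi(t,b)+y\cdot r_1).
\]
Initially $\Theta=\Phi(T,0)\int\vartheta+\cO(K\Hb)$. By Step 1, $\E\Theta$ changes negligibly in runs, in pauses and in the last step.

At a correction, the bracket in $\Theta$ changes by
\[
\Phi(t,b^+)-\Phi(t,b)-y\cdot(b^+-b)+r_2\cdot r_1^+=\cO(g\rho^{p-2}).
\]
At the end,
\[
\mathcal D-\Theta=\int\vartheta\,\big(c(b)-\Phi(1,b)-B(b,y)\big),
\]
and this integrand is $O(\rho^{p-2})$ by Lemmas \ref{lem:flow} and \ref{lem:ineq}(iii). The bound on $\rho^{p-2}$ from Step 4 completes the proof. \qed

\end{document}
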